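# Multivariate regression under shape constraints: fourth-order convergence with semidefinite constraints for $C^4$ models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares regression in a finite-dimensional space of functions on $[0,1]^V$ that contains the constants, when the fit must be nonnegative everywhere. For tensor products of Chebyshev systems, Wahl and Espinasse replace this requirement by linear constraints on small boxes and prove convergence, without a rate. For polynomials, their constraints are of order two in the mesh size.

We introduce constraints made of $2V$ semidefinite blocks of order $V+1$ per box. They are of order four for every $C^4$ model and all data. With $N$ boxes, the excess cost is $O(N^{-4/V})$. If the Chebyshev assumption also holds, adaptive refinement gives $O(N^{-4/(V-1)})$ for $V\ge2$, a sharp exponent, and a geometric rate for $V=1$.

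For polynomials of bounded degree, a related argument improves the rate of Schmüdgen's sum of squares hierarchy on the cube from $O(r^{-2})$ to $O(r^{-4})$. This is the exact worst-case rate when $V\ge3$ and the degree allowed in each variable is at least two.

**Keywords.** parametric regression, shape constraints, Chebyshev system, subdivision, sums of squares, rate of convergence

## 1 Introduction

Let $(X_i,Y_i)_{i=1,\dots,I}$ be observations in $[0,1]^V\times\mathbb R$. The model $\mathcal F$ consists of the functions $F=\sum_{j=0}^J\alpha_jf_j$, where $f_0=1$. Throughout, the matrix $(f_j(X_i))$ has rank $J+1$. The problem is

$$\min_{F\in\mathcal F}\ \operatorname{Cost}(F)=\frac1I\sum_{i=1}^I\big(Y_i-F(X_i)\big)^2\quad\text{s.t. } F\ge0\text{ on }[0,1]^V.\tag{1}$$

Its solution is denoted $\hat F$, and $\Delta(F)=\operatorname{Cost}(F)-\operatorname{Cost}(\hat F)$ is the excess cost of $F$. Monotonicity and other requirements are treated in subsection 4.1.

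Wahl and Espinasse [19] cut the domain into boxes. On each box they impose linear inequalities, given by the vertices of osculating simplexes, which guarantee $F\ge0$. Their main result (Theorems 4 and 7) is that the fits converge to $\hat F$ when all the boxes are refined.

We keep this guarantee and determine how fast such tightenings can converge. None of our upper bounds assumes anything about the zeros of $\hat F$, which may be degenerate, non-isolated or on the boundary.

| Setting | Earlier bound on $\Delta$ | Bound proved here |
|---|---|---|
| $N$ boxes fixed in advance | convergence; $O(N^{-2/V})$ for polynomials | $O(N^{-4/V})$ for $C^4$ models |
| $N$ boxes chosen adaptively, $V\ge2$ | no rate in [19] | $O(N^{-4/(V-1)})$ for $C^4$ Chebyshev models |
| Sums of squares of degree $2r$, polynomial models | $O(r^{-2})$ | $O(r^{-4})$ |

In the first two rows, the price is that small semidefinite constraints are added to the linear ones. Some change is necessary: for certain data, the constraints of [19] cannot beat $N^{-2/(V-1)}$, however the boxes are placed.

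After a review of earlier work and the notation, section 2 establishes what we need in one variable. Section 3 contains the convergence theorems. Section 4 gives extensions and the examples showing optimality, and section 5 concludes. The proofs are collected in the Appendix.

### 1.1 State of the art

Bernstein coefficients approach the values of a polynomial quadratically under subdivision. This gives positivity certificates with $O(\varepsilon^{-V/2})$ cells at accuracy $\varepsilon$ [16]. In one variable, adaptive subdivision gives much shorter certificates [6]. Adaptive inner approximations, with convergence proofs, are also used in semi-infinite and copositive programming [13, 7]. Aubin-Frankowski and Szabó [2] enforce hard shape constraints by second-order cone constraints, with a margin proportional to a covering radius.

Curmei and Hall [10] treat shape-constrained polynomial regression by sums of squares. The best general rate we know for Schmüdgen's hierarchy on the cube is $O(r^{-2})$, due to Laurent and Slot [15], following the work of Fang and Fawzi on the sphere [11]. Bach and Rudi [3] obtain the same rate on the torus, and faster rates under a nondegeneracy condition on the minimizer.

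Several of our ideas have antecedents.

- The exponent four comes from Fefferman and Phong [12], whose work shows that a nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions. Lemmas 1 and 2 are algebraic counterparts of that fact.
- Semidefinite descriptions of local minima of cubics appear in [1], and sums of squares for regularized cubics in [20]. Here we need constants that depend on the dimension alone.
- Averaging against a polynomial kernel is the method of [11, 15, 3]. We apply it to local certificates instead of point values.
- The counting argument for the algorithm is in the spirit of Clarkson [9].
- Theorem 5 adapts the local obstructions of Bony et al. [5] and Scheiderer [18].

### 1.2 Notations, definitions and basic notions

The Euclidean norm is $|\cdot|$, and $\|F\|$ is the supremum of $|F|$ on the domain. Sign changes of a sequence are counted after deleting its zeros. The letters $c,C$ denote positive constants that may change from line to line.

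Since $\hat F$ is a projection onto a convex set, every nonnegative $F\in\mathcal F$ satisfies

$$\frac1I\sum_i\big(F(X_i)-\hat F(X_i)\big)^2\le\Delta(F).$$

Thus $\Delta$ also controls the squared error of the coefficients. We say that $F$ has **accuracy $\eta$** if

$$F\ge0\text{ on }[0,1]^V\quad\text{and}\quad\Delta(F)\le2\eta\sqrt{\operatorname{Cost}(\hat F)}+\eta^2 .$$

This holds as soon as $F\ge0$ and $\operatorname{Cost}(F)\le\operatorname{Cost}(\hat F+\eta)$.

The hypothesis of [19] is the following. We use it only where stated.

**Assumption A.** $\mathcal F\subset U_1\otimes\dots\otimes U_V$. Each $U_v$ has a basis $1,f_{v,1},\dots,f_{v,J_v}$ of class $C^{J_v}$, with $J_v\ge1$, whose initial Wronskians are all positive on $[0,1]$.

A nonzero element of $U_v$ then has at most $J_v$ zeros, counted with multiplicity [14, Chap. XI, Theorem 1.1]. We put

$$D=V\prod_{v=1}^V(J_v+1).$$

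The model is **polynomial** if each $U_v$ is the space of polynomials of degree at most $J_v$. It is **full** if $\mathcal F$ is the whole tensor product.

## 2 Univariate case

Let $U=\operatorname{span}(1,f_1,\dots,f_J)$ be as in Assumption A. The next facts belong to the classical theory of Chebyshev–Bézier curves [17]. We include a proof for completeness.

**Proposition 1.** *On every $[a,b]\subset[0,1]$, the space $U$ has a basis $B_0,\dots,B_J$ that is positive on $(a,b)$ and sums to $1$, where $B_j$ vanishes to order exactly $j$ at $a$ and $J-j$ at $b$. Call the coordinates of $g\in U$ in this basis its control coefficients on $[a,b]$.*

1. *For any partition of an interval, the concatenated sequence of control coefficients of $g$ has at most $J$ sign changes.*
2. *If the control coefficients of $g$ are nonnegative on $[a,b]$, they are nonnegative on every subinterval.*

The first and last coefficients are $g(a)$ and $g(b)$. The coefficient of $B_j$ is determined by the $j$-jet at $a$, and also by the $(J-j)$-jet at $b$. These coefficient functionals are the vertices of the osculating simplex of [19].

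## 3 Multivariate case

### 3.1 Constraints of order four

Under Assumption A, the tensor products of these bases define control coefficients on any box. The constraints of [19] require them to be nonnegative. A nonnegative function can violate them on only a few boxes.

**Proposition 2.** *Under Assumption A, divide each axis into $m$ arbitrary intervals. A nonnegative $F\in\mathcal F$ has a negative control coefficient on at most $Dm^{V-1}$ of the $m^V$ boxes.*

To handle those boxes we use a cone of cubics. Call the $2V$ functions $1\pm u_v$ the *facet functions* of $[-1,1]^V$.

**Definition 1.** $\mathcal C$ is the convex cone generated by the products of three facet functions and by the products $\ell q$, where $\ell$ is a facet function and $q$ is a polynomial of degree at most two that is nonnegative on $\mathbb R^V$.

Membership in $\mathcal C$ is expressed by $2V$ positive semidefinite matrices of order $V+1$ and $O(V^3)$ nonnegative scalars. Elements of $\mathcal C$ are nonnegative on $[-1,1]^V$. The key fact is a converse with no error term.

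**Lemma 1.** *Let $R=19V^{5/2}$. Every polynomial of degree at most three that is nonnegative on the ball $|u|\le R$ belongs to $\mathcal C$.*

To apply this near the boundary, we change the parameter on each axis. The function $\varphi(t)=3t^2-2t^3$ is an increasing bijection of $[0,1]$, and it maps $[-\frac12,\frac32]$ onto $[0,1]$. Applying it to each coordinate, set $\tilde F=F\circ\varphi$. If $F\ge0$ on $[0,1]^V$, then $\tilde F\ge0$ on the larger cube $\Omega=[-\frac12,\frac32]^V$.

Suppose that the $f_j$ are of class $C^4$. Put $M_0=0$, fix numbers

$$M_j\ge\sum_{|\gamma|=4}\frac{\sup_\Omega|\partial^\gamma\tilde f_j|}{\gamma!}\qquad(j\ge1),\tag{2}$$

and let $M(F)=\sum_jM_j|\alpha_j|$. For polynomial models, we require (2) with the sum extended to all $|\gamma|\ge4$.

Let $Q=y_Q+h[-1,1]^V$ be a dyadic subcube of $[0,1]^V$. Let $T_QF$ be the Taylor polynomial of degree three at $0$ of $u\mapsto\tilde F(y_Q+hu)$. Whenever $y_Q+hu\in\Omega$,

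$$|\tilde F(y_Q+hu)-T_QF(u)|\le M(F)\,h^4\max_v|u_v|^4 .\tag{3}$$

**Definition 2.** The cube $Q$ *accepts* $F$ if $F=F_1+F_2$ in $\mathcal F$, where $F_1$ has nonnegative control coefficients on the box $\varphi(Q)$ and

$$T_QF_2-M(F_2)h^4\in\mathcal C .$$

Otherwise $Q$ *rejects* $F$. When Assumption A is not made, we impose $F_1=0$.

**Proposition 3.** *The functions accepted by $Q$ form a closed convex cone. They are nonnegative on $\varphi(Q)$, and every dyadic subcube of $Q$ accepts them.*

For a partition $\mathcal P$ into dyadic cubes, let $F_{\mathcal P}$ minimize the cost among the functions accepted by all its cubes. This is a semidefinite program of size proportional to $|\mathcal P|$. Under Assumption A, its cost never exceeds that of the fit of [19] on the same boxes.

Let $\mathcal U_k$ be the uniform partition into $2^{kV}$ cubes.

**Theorem 1.** *Suppose that the $f_j$ are of class $C^4$ and that $2^k\ge R$. For every nonnegative $F\in\mathcal F$, all the cubes of $\mathcal U_k$ accept $F+R^4M(F)16^{-k}$. Consequently, for all data, $F_{\mathcal U_k}$ has accuracy*

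$$\eta=R^4M(\hat F)\,16^{-k}.$$

### 3.2 Algorithm for finding the optimal solution

As in the algorithms proposed in [19], we refine only where the constraints are active.

**Algorithm.** Start with $\mathcal P_0=\{[0,1]^V\}$. For $K=0,1,\dots$:

1. Compute $F_K=F_{\mathcal P_K}$.
2. Choose a subfamily $\mathcal B_K\subset\mathcal P_K$, minimal for inclusion, whose constraints alone give the same optimal cost.
3. Split each cube of $\mathcal B_K$ into its $2^V$ children to obtain $\mathcal P_{K+1}$.

Step 2 can be carried out by trying to delete the cubes one at a time.

**Theorem 2.** *Suppose that the $f_j$ are of class $C^4$ and that Assumption A holds. For all data, every $F_K$ is nonnegative, the costs are nonincreasing, and $|\mathcal P_K|\le1+2^V(J+1)K$. Moreover:*

1. *$\operatorname{Cost}(F_K)\le\operatorname{Cost}(F_{\mathcal P})$ for every dyadic partition $\mathcal P$ obtained with at most $K$ splits, even one chosen with knowledge of $\hat F$.*
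2. *$\operatorname{Cost}(F_K)\le\operatorname{Cost}(F_{\mathcal U_k})$ whenever $K\ge D\sum_{l=0}^{k-1}2^{l(V-1)}$.*
3. *$F_K$ has accuracy*

$$\eta=\begin{cases}R^4M(\hat F)\,16^{-\lfloor K/D\rfloor}&\text{if }V=1,\ K\ge5D,\\[2pt](2R)^4M(\hat F)\,(D/K)^{4/(V-1)}&\text{if }V\ge2,\ K\ge D(2R)^{V-1}.\end{cases}$$

Items 1 and 2 also hold, with the same proof, for the linear constraints of [19] alone. In that case neither $C^4$ regularity nor the change of parameter is needed.

### 3.3 Polynomial models

**Linear constraints.** For polynomials, the semidefinite blocks can be read as a choice of oblique cuts.

Let $d=3\sum_vJ_v$, and let $\mathcal T$ be a finite covering of $[0,1]^V$ by simplexes contained in it. We say that $\mathcal T$ *certifies* $F$ if the Bernstein coefficients of $\tilde F$, in total degree $d$, are nonnegative on every simplex. These conditions are linear in $F$ and imply $F\ge0$.

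**Proposition 4.** *For a polynomial model, $F_{\mathcal P}$ is certified by a covering with at most $C_V|\mathcal P|$ simplexes, where $C_V$ depends only on $V$.*

The rates of Theorem 2 are therefore also attained by quadratic programs with $O(K)$ linear control-point constraints. Their simplexes depend on the data and are read from the semidefinite solution.

**Sums of squares.** Let $\mathcal S_r$ be the cone of sums of terms

$$p(x)^2\prod_{v\in S}x_v(1-x_v),\qquad S\subset\{1,\dots,V\},$$

each of degree at most $2r$ in every variable. This is Schmüdgen's hierarchy on the cube. Using total degree instead changes $r$ by a factor of at most $V$.

The role of Lemma 1 is now played by the following statement.

**Lemma 2.** *There is a constant $A_V$, depending only on $V$, with the following property. If $p$ has degree at most three and $p(u)+|u|^4\ge0$ on $\mathbb R^V$, then $p(u)+A_V|u|^4$ is a sum of squares of polynomials.*

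**Theorem 3.** *For all $V,n\ge1$ there are $C$ and $r_1$ such that, for every polynomial $F$ that is nonnegative on $[0,1]^V$ and has degree at most $n$ in each variable,*

$$F+C\,\|F\|\,r^{-4}\in\mathcal S_r\qquad(r\ge r_1).$$

*Consequently, for a polynomial model with all $J_v\le n$ and for all data, the least squares fit over $\mathcal F\cap\mathcal S_r$ has accuracy $C\|\hat F\|r^{-4}$ when $r\ge r_1$.*

## 4 Examples

### 4.1 Other types of constraints

Consider finitely many requirements $L_iF\ge0$, where each $L_i$ is linear with values in $C^4([0,1]^V)$. Assume that some $G\in\mathcal F$ satisfies $L_iG\ge1$ for all $i$. Impose the constraints of section 3 on each $L_iF$, in a space containing $L_i\mathcal F$ and the constants.

We have $L_i(\hat F+\eta G)=H_i+\eta$, where $H_i=L_i\hat F+\eta(L_iG-1)$ is nonnegative and stays bounded for $\eta\le1$. Hence Theorem 1 gives $\Delta=O(16^{-k})$. When the $L_iF$ are polynomials, Theorem 3 gives $\Delta=O(r^{-4})$.

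If the target spaces satisfy Assumption A, the rates of Theorem 2 hold as well, with $D$ replaced by the sum of their constants. For a $C^5$ model under Assumption A, monotonicity in $x_v$ corresponds to $L_vF=\partial_vF/f_{v,1}'$. One can take $G=\sum_vf_{v,1}(x_v)$ if the model contains it.

### 4.2 A plane and a sphere

When $\hat F$ vanishes on a hypersurface, the number of cells can be bounded from below.

**Theorem 4.** *Let $V\ge2$, and consider a full polynomial model with all $J_v\ge4$. For each of the following statements there are fixed data and $c>0$ for which it holds for all $N$.*

1. *If $F\in\mathcal F$ has nonnegative control coefficients on each of $N$ axis-parallel boxes with union $[0,1]^V$, then $\Delta(F)\ge cN^{-2/(V-1)}$.*
2. *If $F\in\mathcal F$ is certified by $N$ simplexes, then $\Delta(F)\ge cN^{-4/(V-1)}$.*

Item 1 applies to every refinement strategy based on the constraints of [19]. Item 2, together with Proposition 4, shows that the exponent in Theorem 2 is sharp.

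### 4.3 The Choi–Lam quartic

The form

$$\Lambda(u)=u_4^4+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3u_4$$

is nonnegative and is not a sum of squares [8]. The same is therefore true of $\Lambda_1(u)=\Lambda(u_1,u_2,u_3,1)$. These polynomials prevent any improvement of the order four.

**Theorem 5.** *Let $V\ge3$.*

1. *Let $\mathcal D$ be a cone of polynomials of bounded degree, all nonnegative on $[-1,1]^V$, which is a linear image of a linear section of a positive semidefinite cone. Then some quartic $P$, nonnegative on $\mathbb R^V$, lies outside the closure of $\mathcal D$.*
2. *There is $c>0$ such that, for every $r\ge1$, some nonnegative $F$ of degree at most two in each variable satisfies $F+c\|F\|r^{-4}\notin\mathcal S_r$.*
3. *If $V\ge4$, then for a full polynomial model with all $J_v\ge4$ there are fixed data and $c>0$ such that $\Delta(F)\ge cr^{-4}$ for all $r\ge1$ and all $F\in\mathcal F\cap\mathcal S_r$.*

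To interpret item 1, note that the quartics $h^4P((y-y_Q)/h)$ have bounded coefficients. Yet a shift of order at least $h^4$ is needed before their expression in the coordinates of $Q$ belongs to $\mathcal D$. So, when $V\ge3$, no fixed semidefinite test applied cube by cube has worst-case order above four, whatever the size of its blocks.

## 5 Perspectives and Conclusions

For $C^4$ models, small semidefinite blocks give shape-preserving tightenings of order four. Under the Chebyshev assumption, adaptive refinement also removes one dimension from the number of boxes. For polynomials, the usual Schmüdgen hierarchy already has order four.

The lower bounds concern the families of constraints described in section 4. They do not apply to every algorithm, for example to cutting-plane methods that call a global minimization routine. We have not determined whether a higher order is possible for $V=2$. The constants have not been optimized, and no numerical comparison has been made. The radius $R$ enters only the analysis and is not a parameter of the algorithm.

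## Appendix: proofs

### Proof of Proposition 1

We use induction on $J$, starting from $B_0=1$ when $J=0$. The space $\{g'/f_1':g\in U\}$ has the basis $1,f_2'/f_1',\dots,f_J'/f_1'$. Its initial Wronskians are $W(1,f_1,\dots,f_j)/(f_1')^j>0$. Let $B_0^*,\dots,B_{J-1}^*$ be its basis on $[a,b]$, and put

$$w_j=\int_a^bB_j^*f_1'>0,\qquad S_j(x)=\frac1{w_j}\int_a^xB_j^*f_1',\qquad S_{-1}=1,\quad S_J=0 .$$

The functions $B_j=S_{j-1}-S_j$ sum to $1$ and vanish to the required exact orders, so they form a basis. Each is positive just to the right of $a$. Each already has $J$ zeros at the endpoints, so it has no other.

If $g=\sum b_jB_j$, then

$$g'/f_1'=\sum_j\frac{b_{j+1}-b_j}{w_j}B_j^* .$$

*Item 1.* The successive differences of the concatenated sequence of $g$ vanish at the junctions. The other differences are positive multiples of the entries of the concatenated sequence of $g'/f_1'$. By induction they have at most $J-1$ sign changes. The sequence of $g$ therefore has at most $J$.

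*Item 2.* It suffices to treat $g=B_j$ and a partition $a<t<b$. The concatenated sequence begins with $j$ zeros, ends with $J-j$ zeros, and contains $B_j(t)>0$. Suppose it also has a negative entry.

By Hermite interpolation, some $g_1\in U$ has arbitrarily prescribed values in these first $j$ and last $J-j$ positions. With suitable alternating signs and small $\delta>0$, the sequence of $B_j+\delta g_1$ has at least $j+1+(J-j)$ sign changes. This contradicts item 1. ∎

### Proof of Proposition 2

Arrange the control coefficients of all the boxes in one array, with $m(J_v+1)$ entries in direction $v$. Add a small positive constant to $F$, so that no entry is zero and the negative entries remain negative.

A line of the array in direction $v$ is the concatenated sequence of an element of $U_v$, obtained by applying fixed linear functionals in the other variables. It has at most $J_v$ sign changes. The number of adjacent pairs of entries with opposite signs is thus at most

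$$\sum_vJ_v\prod_{v'\ne v}m(J_{v'}+1)\le Dm^{V-1}.$$

The corner entries of each box are values of the function, so they are positive. A box with a negative entry therefore contains such a pair, and different boxes give different pairs. ∎

### Preliminaries to Lemmas 1 and 2

Let $H$ be a positive semidefinite quadratic form and $\Gamma$ a cubic form. In an orthonormal eigenbasis $(e_i)$ of $H$, write

$$H(w)=\sum_i\mu_iw_i^2,\quad\mu_1\ge\dots\ge\mu_V\ge0,\qquad\Gamma(w)=\sum_{i\le j\le k}c_{ijk}w_iw_jw_k .$$

Let $T$ be the symmetric trilinear form associated with $\Gamma$. Then $|c_{ijk}|\le6|T(e_i,e_j,e_k)|$. The polarization identity gives, for $s>0$,

$$s\,|c_{ijk}|\le\mathbb E\,\big|\Gamma(\pm se_i\pm e_j\pm e_k)\big|,\tag{4}$$

where the mean is over three independent signs.

### Proof of Lemma 1

*Creating a zero.* Let $p$ be the polynomial. The function $\omega=V-|u|^2=\sum_v(1-u_v)(1+u_v)$ belongs to $\mathcal C$, because $1$ is an average of two facet functions. Put

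$$m=\inf_{|u|<\sqrt V}\frac{p(u)}{\omega(u)}\ge0,\qquad p_1=p-m\omega .$$

Then $p_1\ge0$ on the whole ball $|u|\le R$, since $\omega\le0$ for $|u|\ge\sqrt V$. A cluster point $z$ of a minimizing sequence satisfies $|z|\le\sqrt V$ and $p_1(z)=0$. It suffices to prove that $p_1\in\mathcal C$.

*Bounding the cubic part.* Since $z$ is an interior minimum, $p_1(z+w)=H(w)+\Gamma(w)$, with $H$ and $\Gamma$ as above. Put $R'=R-\sqrt V\ge18V^{5/2}$. Evaluating at $\pm w$ with $|w|=R'$, and using homogeneity, gives

$$|\Gamma(w)|\le|w|H(w)/R'\qquad(w\in\mathbb R^V).$$

For $0<s\le1$, inequality (4) yields $s|c_{ijk}|\le3(s^2\mu_i+2\mu_j)/R'$. Take $s=\sqrt{\mu_j/\mu_i}$, or let $s\to0$ if $\mu_j=0$. We obtain

$$|c_{ijk}|\le9\sqrt{\mu_i\mu_j}/R'.$$

Define $B(a;w)=\sum c_{ijk}w_iw_ja_k$. It is linear in $a$, and $B(w;w)=\Gamma(w)$. By the Cauchy–Schwarz inequality,

$$|B(a;w)|\le9V^{3/2}|a|H(w)/R'\le H(w)\qquad\text{if }|a|\le2V .$$

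*The certificate.* Return to the original coordinates, with basis $(\mathbf e_v)$. The weights $\lambda_{v,\pm}=(1\pm u_v)/(2V)$ sum to $1$, and $\sum\lambda_{v,\pm}(\pm V\mathbf e_v)=u$. Hence

$$p_1(u)=\sum_{v,\pm}\frac{1\pm u_v}{2V}\Big[H(u-z)+B(\pm V\mathbf e_v-z;\,u-z)\Big].$$

Since $|\pm V\mathbf e_v-z|\le2V$, each bracket is a quadratic that is nonnegative on $\mathbb R^V$. ∎

### Proof of Proposition 3

Nonnegativity follows from (3) and Proposition 1. The accepted functions form a convex cone because $M$ is a seminorm and $1\in\mathcal C$.

In a representation of an element of $\mathcal C$, all terms are nonnegative on the cube. Bounded sums thus have bounded terms, and $\mathcal C$ is closed. The same argument applies to the decomposition $F_1+F_2$, because under Assumption A the supremum on $\varphi(Q)$ is a norm on $\mathcal F$.

Let $Q'$ be a child of $Q$. The condition on $F_1$ passes to $Q'$ by Proposition 1, applied on each axis. For $F_2$, first note the identity

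$$1\pm ab=\tfrac12(1+a)(1\pm b)+\tfrac12(1-a)(1\mp b).\tag{5}$$

By induction, $1\pm u^\beta$ is a nonnegative combination of products of $|\beta|$ facet functions. So $t+p\in\mathcal C$ whenever $p$ is a cubic whose coefficients have absolute sum at most $t$.

Express both Taylor polynomials in the coordinates of $Q'$. Apply Taylor's formula at $y_Q$ to each $\partial^\beta\tilde F_2$ with $|\beta|\le3$. It shows that the coefficients of $T_{Q'}F_2-T_QF_2$ have absolute sum at most

$$\Big(\frac h2\Big)^4\sum_{|\gamma|=4}\sup_\Omega|\partial^\gamma\tilde F_2|\sum_{\beta\le\gamma,\ \beta\ne\gamma}\frac1{\beta!\,(\gamma-\beta)!}\le\frac{15}{16}M(F_2)h^4 .$$

Now write

$$T_{Q'}F_2-\tfrac1{16}M(F_2)h^4=\big[T_QF_2-M(F_2)h^4\big]+\big[\tfrac{15}{16}M(F_2)h^4+T_{Q'}F_2-T_QF_2\big].$$

The second bracket is in $\mathcal C$ by the estimate above. So is the first, because the facet functions of $Q$ are nonnegative combinations of those of $Q'$. ∎

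### Proof of Theorem 1

Here $h=2^{-k-1}$, so $Rh\le\frac12$ and $y_Q+hu\in\Omega$ for $|u|\le R$. By (3), the cubic $T_QF+M(F)R^4h^4$ is nonnegative on this ball. Lemma 1 places it in $\mathcal C$.

Adding a constant does not change $M$. So $Q$ accepts $F+\eta$ for every $\eta\ge(R^4+1)M(F)h^4$, and in particular for $\eta=R^4M(F)16^{-k}$. Taking $F=\hat F$ gives the accuracy. ∎

### Proof of Theorem 2

Nonnegativity and monotonicity follow from Proposition 3.

The convex set $\{\operatorname{Cost}<\operatorname{Cost}(F_K)\}$ and the cones of the cubes of $\mathcal B_K$ have empty intersection in $\mathbb R^{J+1}$. By Helly's theorem, at most $J+2$ of these sets already have empty intersection. The first set is among them, since every cone contains $0$. Minimality gives $|\mathcal B_K|\le J+1$, and hence the bound on $|\mathcal P_K|$.

We claim:

> If $G\in\mathcal F$ is rejected by at most $K$ dyadic cubes in total, then $\operatorname{Cost}(F_K)\le\operatorname{Cost}(G)$.

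Otherwise $\operatorname{Cost}(F_t)>\operatorname{Cost}(G)$ for $t=0,\dots,K$. By the definition of $\mathcal B_t$, one of its cubes rejects $G$. This cube is split and never reappears. We obtain $K+1$ distinct rejecting cubes, a contradiction.

*Item 1.* Take $G=F_{\mathcal P}$. By Proposition 3, only the cubes that were split to construct $\mathcal P$ can reject it.

*Item 2.* Take $G=F_{\mathcal U_k}$. No cube of level at least $k$ rejects it. Since $G\ge0$, Proposition 2 shows that at most $D2^{l(V-1)}$ cubes of level $l<k$ do.

*Item 3.* For $V=1$, take $k=\lfloor K/D\rfloor\ge5$. For $V\ge2$, take the largest $k$ with $D2^{k(V-1)}\le K$. Then $2^k\ge\frac12(K/D)^{1/(V-1)}\ge R$. In both cases item 2 and Theorem 1 apply. ∎

### Proof of Proposition 4

Fix $Q\in\mathcal P$, and write $F_{\mathcal P}=F_1+F_2$ as in Definition 2.

The derivative $\varphi'=6t(1-t)$ has nonnegative Bernstein coefficients on every $[a,b]\subset[0,1]$. So do $\varphi-\varphi(a)$ and $\varphi(b)-\varphi$. Hence $\tilde F_1$ is a nonnegative combination of products of at most $d$ facet functions of $Q$.

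The same holds for $M(F_2)h^4+\tilde F_2-T_QF_2$, by (5) and the choice of the $M_j$ for polynomial models.

The remaining term, $T_QF_2-M(F_2)h^4$, lies in $\mathcal C$. Each of its $2V$ quadratics is a sum of at most $V+1$ squares of affine functions. Cut $Q$ along the zero hyperplanes of those that are nonconstant, and triangulate the pieces without adding vertices. The number of simplexes is bounded in terms of $V$.

On each simplex, $\tilde F_{\mathcal P}$ is a nonnegative combination of products of at most $d$ nonnegative affine functions. Expanding these in barycentric coordinates gives nonnegative Bernstein coefficients. ∎

### Proof of Lemma 2

Write $P\succeq P'$ if $P-P'$ is a sum of squares.

*Step 1: polynomials with a zero.* Suppose that $P\ge0$, that $P-|u|^4$ has degree at most three, and that $P(z)=0$. Then

$$P(z+w)=H(w)+\Gamma(w)+|w|^4 .$$

Nonnegativity along lines through $z$ gives $|\Gamma(w)|\le2|w|^2\sqrt{H(w)}$. For $i\le j\le k$, we have $H(w)\le\mu_i|w|^2$ on the span of $e_i,e_j,e_k$. So (4) with $s=1$ gives $|c_{ijk}|\le54\sqrt{\mu_i}$.

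It follows that $\Gamma=\sum_i\sqrt{\mu_i}\,w_iE_i(w)$, where the $E_i$ are quadratic forms with coefficients bounded by $54$. Therefore

$$H+\Gamma=\sum_i\big(\sqrt{\mu_i}\,w_i+\tfrac12E_i\big)^2-\tfrac14\sum_iE_i^2 .$$

For some $b$ depending only on $V$, both forms $b|w|^2\pm E_i$ are sums of squares. So is their product $b^2|w|^4-E_i^2$. Hence there is $\lambda>0$, depending only on $V$, such that

$$P+\tfrac{\lambda^2}{16}|u-z|^4\succeq0 .$$

Since $2|u|^2+2|z|^2-|u-z|^2=|u+z|^2$, we also have

$$8|u|^4+8|z|^4\succeq(2|u|^2+2|z|^2)^2\succeq|u-z|^4 .$$

Combining the last two displays,

$$P+\tfrac{\lambda^2}2\big(|u|^4+|z|^4\big)\succeq0.\tag{6}$$

*Step 2: creating a zero.* For $s\ge0$, let

$$P_s=p+|u|^4-s^4+\lambda s^2|u|^2 .$$

The set of $s$ with $P_s\ge0$ is closed and contains $0$. It is bounded, since its elements satisfy $s^4\le p(0)$. Let $s$ be its maximum.

For $t>s$, the polynomial $P_t$ is negative somewhere. As $p+|u|^4\ge0$, any such point satisfies $\lambda|u|^2\le t^2$. Letting $t\downarrow s$, we find $z$ with $P_s(z)=0$ and $\lambda|z|^2\le s^2$.

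Applying (6) to $P_s$ gives

$$p+\big(1+\tfrac{\lambda^2}2\big)|u|^4\succeq\tfrac12s^4-\lambda s^2|u|^2 .$$

Adding $\frac{\lambda^2}2|u|^4$ to both sides, we conclude that

$$p+(1+\lambda^2)|u|^4\succeq\tfrac12\big(s^2-\lambda|u|^2\big)^2 .\qquad∎$$

### Proof of Theorem 3

Constants depend only on $V$ and $n$. In this proof, $\succeq$ refers to squares of real trigonometric polynomials in $\theta\in\mathbb R^V$. Put

$$u_v=\sin\theta_v,\qquad z_v=1-\cos\theta_v,\qquad\rho(\theta)=|u|^2+|z|^2=2\sum_vz_v\le|\theta|^2 .$$

*Step 1: a local certificate.* Let $g$ be any trigonometric polynomial of degree at most $n$ in each variable, with $0\le g\le1$. We show that

$$g+C\rho^2\succeq0,\tag{7}$$

using squares of trigonometric polynomials of degree at most some $r_0=r_0(V,n)$.

Write $g$ as a polynomial in $(u,z)$. In any monomial of degree at most three that contains some $z_v$, substitute $z_v=(u_v^2+z_v^2)/2$ for one factor. Each substitution raises the degree, so the process ends with

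$$g=p(u)+e .$$

Here $p$ has degree at most three, and $e$ is a combination of monomials in $(u,z)$ of degree at least four. We perform this once on a basis and extend linearly, so all degrees and coefficients are bounded by constants.

Thus $e$ is a bounded combination of terms $abt$, where $a,b$ are quadratic monomials in $(u,z)$ and $t$ is $\cos(k\cdot\theta)$ or $\sin(k\cdot\theta)$ with $k$ bounded. Expanding $\rho^2$ shows that $\rho^2\succeq a^2$ and $\rho^2\succeq b^2$. Also $1\pm t=\frac12(1\pm t)^2+\frac12(1-t^2)\succeq0$. The identity

$$\tfrac12(a^2+b^2)\pm abt=\tfrac14(1\pm t)(a+b)^2+\tfrac14(1\mp t)(a-b)^2$$

then gives

$$C\rho^2\pm e\succeq0.\tag{8}$$

For $|u|\le1$, take $\theta_v=\arcsin u_v$. Then $\rho\le2|u|^2$, and (8) together with $g\ge0$ gives $p(u)\ge-C|u|^4$. The same inequality holds for $|u|\ge1$, because the coefficients of $p$ are bounded.

By Lemma 2, $p(u)+C|u|^4$ is a sum of squares for a larger $C$. Together with (8) and $\rho^2\succeq|u|^4$, this proves (7).

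*Step 2: averaging.* The hypotheses on $g$ are invariant under translation. Hence

$$g(\theta)+C\rho(\theta-a)^2\succeq0\qquad\text{for every }a\in\mathbb R^V .$$

Let $\kappa$ be the multiple of $\prod_v\big(\sin(m\theta_v/2)/\sin(\theta_v/2)\big)^8$ with mean $1$ on the torus. It is the square of a trigonometric polynomial of degree at most $2m$ in each variable.

On $[-\pi,\pi]$, each factor is at most $\min(m,\pi/|\theta_v|)^8$, and its integral is at least $cm^7$. The mean of $\kappa\rho^2$ is therefore at most $Cm^{-4}$.

Average the sums of squares

$$\kappa(\theta-a)\big[g(\theta)+C\rho(\theta-a)^2\big]$$

over $a$ in a regular grid of the torus, fine enough to integrate $\kappa$ and $\kappa\rho^2$ exactly. The result is $g(\theta)+C\operatorname{mean}(\kappa\rho^2)$.

Take $m=\lfloor(r-r_0)/2\rfloor$. For large $r$ we obtain $g+Cr^{-4}=\sum_lt_l^2$, where each $t_l$ has degree at most $r$ in each variable.

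*Step 3: return to the cube.* Normalize $\|F\|=1$, and take $g(\theta)=F(x)$ with $x_v=(1+\cos\theta_v)/2$. Decompose each $t_l$ by parity:

$$t_l=\sum_Sp_{l,S}(x)\prod_{v\in S}\sin\theta_v .$$

Averaging over the sign changes of the $\theta_v$ leaves $g$ unchanged and removes the cross terms of $t_l^2$. Since $\sin^2\theta_v=4x_v(1-x_v)$, we get $F+Cr^{-4}\in\mathcal S_r$.

The statement about regression follows by taking $F=\hat F$. ∎

### Preliminaries to Theorems 4 and 5

Let $F^*\in\mathcal F$ be a nonnegative polynomial with nonempty zero set $\Sigma$ in $[0,1]^V$. We construct data for which it is the optimal solution.

Choose $X_1,\dots,X_{I_0}\in\Sigma$ such that any element of $\mathcal F$ vanishing at these points vanishes on $\Sigma$. Give them the responses $-1$. Add further points, with responses $F^*(X_i)$, until the design has full rank. Then

$$I\big(\operatorname{Cost}(F)-\operatorname{Cost}(F^*)\big)=\sum_{i\le I}(F-F^*)(X_i)^2+2\sum_{i\le I_0}F(X_i).$$

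Thus $\hat F=F^*$. By equivalence of norms in finite dimension, every nonnegative $F\in\mathcal F$ with $\Delta(F)\le\varepsilon$ satisfies

$$\|F-F^*\|_{C^2}\le C\sqrt\varepsilon,\qquad0\le F\le C\varepsilon\ \text{ on }\Sigma.\tag{9}$$

### Proof of Theorem 4

We suppose $\Delta(F)\le\varepsilon$ and bound $N$ from below. It suffices to consider small $\varepsilon>0$.

*Item 1.* Take $F^*=(\sum_vx_v-V/2)^2$. By (9), $\partial_v^2F\ge1$ for every $v$.

Let $x\in\Sigma$ belong to the box $\prod_v[a_v,b_v]$, and put $\delta_v=\min(x_v-a_v,b_v-x_v)$. Differentiating each Bernstein basis function, and using the nonnegativity of the coefficients, gives

$$\delta_v^2\,|\partial_v^2F(x)|\le J_v^2F(x)\le C\varepsilon .$$

So $x$ lies within $C\sqrt\varepsilon$ of a vertex of its box. The $(V-1)$-dimensional set $\Sigma$ is thus covered by $2^VN$ balls of radius $C\sqrt\varepsilon$. Hence $N\varepsilon^{(V-1)/2}\ge c$.

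*Item 2.* Take $F^*=q^2$, where $q(x)=\sum_v(x_v-\frac12)^2-\varrho^2$. The Hessian of $\tilde q=q\circ\varphi$ at the centre of the cube is $\frac92$ times the identity. Fix $\varrho>0$ so small that $\{\tilde q\le\varrho^2\}\cap[0,1]^V$ lies in an interior ball on which this Hessian is at least the identity.

The distance from $x$ to $\Sigma$ is at most $|q(x)|/\varrho$, and $F-F^*\ge0$ on $\Sigma$. So (9) gives

$$F\ge q^2-C\sqrt\varepsilon\,|q|.\tag{10}$$

Let $y\in[0,1]^V$ satisfy $\tilde q(y)=0$. It belongs to a simplex of the covering, with vertices $a_0,\dots,a_V$. Number them so that $\lambda_0$ is the largest of the barycentric coordinates $\lambda_j$ of $y$.

Put $w_j=\lambda_j(a_j-a_0)$ for $j\ge1$. The points $y\pm w_j$ lie in the simplex, and their barycentric coordinates are at most twice those of $y$. As the Bernstein coefficients are nonnegative,

$$\tilde F(y\pm w_j)\le2^d\tilde F(y)\le C\varepsilon .$$

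By (10), $|\tilde q(y\pm w_j)|\le C\sqrt\varepsilon$. These points therefore lie in the ball chosen above, and strong convexity yields

$$|w_j|^2\le\tilde q(y+w_j)+\tilde q(y-w_j)\le C\sqrt\varepsilon .$$

Since $y-a_0=\sum_jw_j$, the hypersurface $\{\tilde q=0\}\cap[0,1]^V$ is covered by $(V+1)N$ balls of radius $C\varepsilon^{1/4}$. Hence $N\varepsilon^{(V-1)/4}\ge c$. ∎

### Proof of Theorem 5

We use the following observation.

> $(\ast)$ Let $G_l$ be $C^3$ maps from the closed unit ball into Euclidean spaces of any dimensions. Suppose that their third derivatives tend to $0$ uniformly, and that $|G_l|^2$ tends uniformly to a polynomial $P$. Then $P$ is a sum of squares.

Indeed, replacing $G_l$ by its Taylor polynomial of degree two does not change the limit of $|G_l|^2$. The cone of sums of squares of quadratics is closed, so it contains $P$.

*Item 1.* This follows the method of [18]. Write $\mathcal D=\pi(L\cap\mathbb S_+)$, where $\mathbb S_+$ is a positive semidefinite cone, $L$ is a subspace and $\pi$ is linear. After restricting to the range of a matrix of maximal rank in $L\cap\mathbb S_+$, we may assume that $L$ contains a positive definite matrix.

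By semidefinite duality, for each $u\in[-1,1]^V$ there is $B(u)\in\mathbb S_+$ such that

$$\pi(X)(u)=\operatorname{tr}\big(B(u)X\big)\qquad(X\in L).$$

Semialgebraic families of nonempty sets admit semialgebraic selections, and semialgebraic maps are smooth on a dense open set [4]. We may therefore choose $B$ so that $B^{1/2}$ is $C^3$ on a closed ball $Z$ with centre $a$.

On $Z$, every element of $\mathcal D$ equals $|G|^2$, with $G=X^{1/2}B^{1/2}$ and the Frobenius norm. The components of $G$ lie in a fixed finite-dimensional subspace of $C^3(Z)$. Hence its third derivatives are bounded by $C\|G\|_{L^2(Z)}$.

Suppose that all the quartics $t^4\Lambda_1((u-a)/t)$, for $0<t<1$, lie in the closure of $\mathcal D$. Choose $|G_t|^2\in\mathcal D$ within $t^5$ of each on $Z$. These functions are uniformly bounded there. The maps $w\mapsto t^{-2}G_t(a+tw)$ then have third derivatives $O(t)$, and their squared norms tend to $\Lambda_1$ as $t\to0$. This contradicts $(\ast)$.

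*A claim for items 2 and 3.* Use the coordinates $s_v=2x_v-1\in[-1,1]$. Consider a sequence of triples $(F,r,h)$, with $F\in\mathcal S_r$, $h>0$ and $rh\to0$. Suppose that, for a polynomial $P$,

$$F(s)\le C(h+|s|)^4\ \text{ on }[-1,1]^V,\qquad h^{-4}F(hu)\to P(u)\ \text{ locally uniformly}.\tag{11}$$

We claim that $P$ is a sum of squares.

The substitution $s_v=\sin\theta_v$ gives $F=|t(\theta)|^2$, where $t$ is a vector of trigonometric polynomials of degree at most $r$ in each variable. Put $G(u)=h^{-2}t(hu)$ and $\sigma=rh$. Then $|G|^2\to P$ locally uniformly, $|G(u)|\le C(1+|u|)^2$ on $\mathbb R^V$, and the frequencies of $G$ lie in $[-\sigma,\sigma]^V$.

Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]^V$. Then $G$ equals its convolution with $\sigma^V\psi(\sigma\,\cdot)$. For $|\gamma|=3$, $|u|\le1$ and $\sigma\le1$, it follows that

$$|\partial^\gamma G(u)|\le C\sigma^3\int|\partial^\gamma\psi(w)|\,\big(2+|w|/\sigma\big)^2\,dw\le C\sigma .$$

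This tends to $0$, and $(\ast)$ proves the claim.

*Item 2.* Suppose the statement fails. Then for every integer $l\ge1$ there is $r_l$ such that $F+\|F\|/(lr_l^4)\in\mathcal S_{r_l}$ for all nonnegative $F$ of degree at most two in each variable.

Take $h=l^{-1/8}/r_l$ and $F(s)=\Lambda(s_1,s_2,s_3,h)=h^4\Lambda_1(s/h)$. The norms $\|F\|$ are bounded, so the shift is $o(h^4)$. The shifted polynomials satisfy (11) with $P=\Lambda_1$, and $r_lh\to0$. This contradicts the claim.

*Item 3.* Use the data associated with $F^*(s)=\Lambda(s_1,\dots,s_4)$. If the statement fails, there is a sequence $F\in\mathcal F\cap\mathcal S_r$ with $\Delta(F)\le\varepsilon$, $\varepsilon>0$ and $\varepsilon r^4\to0$.

Put $E=F-F^*$. By (9), $0\le E(0)\le C\varepsilon$, and the second derivatives of $E$ are $O(\sqrt\varepsilon)$. Nonnegativity of $F$ on the sphere $|s|=\varepsilon^{1/4}$ then gives $|\nabla E(0)|\le C\varepsilon^{3/4}$. Hence

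$$|E(s)|\le C\big(\varepsilon+\varepsilon^{3/4}|s|+\varepsilon^{1/2}|s|^2\big).$$

Choose $h$ with $\varepsilon^{1/4}/h\to0$ and $rh\to0$. Then (11) holds with $P=\Lambda$, which again contradicts the claim. ∎
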